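\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\GS}{\mathrm{GS}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sgn}{sgn}

\title{Eigenvalues of Transition Products Determine\\ State Tracking in Hybrid SSMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-precision stack of S4D and non-negative Mamba layers cannot solve parity. Khavari et al.\ proved this for diagonal transitions and asked what happens for non-diagonal ones. We answer the question for every open family of invertible transition matrices and for every regular language. The answer depends on a single integer $k$, the \emph{phase rank}. It is the largest number of eigenvalues of equal modulus in a product of transitions, lowered to zero when the moduli never coincide and the signs depend only on the length of the product. Combined with time-invariant and non-negative diagonal layers, well-conditioned layers from the family recognize exactly the regular languages whose simple groups are quotients of finite subgroups of $\OO(k)$. On any other simple group, long-run accuracy is at chance. This holds in exact real arithmetic, at every fixed depth and width, with unbounded states and arbitrary positional encodings. For example, $d\times d$ transitions have phase rank $d$ near the identity, $d-1$ when their entries are positive, and $0$ when they are totally positive.
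\end{abstract}

\section{Introduction}

The designer of a state space model (SSM) chooses a family of transition matrices, and this choice limits the algorithms the model can represent. State-tracking tasks make the limits visible. Parity, the smallest such task, defeats both time-invariant layers such as S4D and input-dependent layers with non-negative eigenvalues such as Mamba \citep{sarrof,grazzi}.

\citet{khavari} asked whether layers with complementary strengths can make up for each other. They showed that a diagonal, finite-precision hybrid of S4D and Mamba still fails on parity. They hypothesized that some single layer must be input-dependent and have negative eigenvalues, and they left open both non-diagonal recurrences and harder tasks.

For non-diagonal layers it is not clear what the right statement is. Matrices with positive eigenvalues can multiply to a rotation, and a time-invariant layer can supply the clock that schedules the factors. So the eigenvalues of single transitions do not settle the matter. Nor does the size of the matrices, or the group that they generate. Totally positive $d\times d$ matrices generate the group of all matrices of positive determinant, yet we will see that they cannot solve parity for any $d$.

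We show that the eigenvalues of \emph{products} of transitions settle it. Our contributions are the following.
\begin{enumerate}
\item We attach an integer, the phase rank, to each open family of transitions. We prove that it determines exactly which regular languages a hybrid stack can recognize (Theorem~\ref{thm:main}). A stack that mixes several families recognizes no more than a hybrid built from the best of them.
\item We prove the impossibility half in a strong form. On a simple group beyond the phase rank, average accuracy tends to chance, uniformly over initial states and positional encodings (Theorem~\ref{thm:chance}). We assume no finite precision, bounded states, continuity or margin.
\item We obtain the non-diagonal criterion for parity. Some product must have a non-real eigenvalue, or two products of the same length must differ in their eigenvalue signs (Corollary~\ref{cor:parity}).
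\item We show that some regularity of the transitions is needed. A layer with increasingly ill-conditioned transitions can solve parity although every product has only positive eigenvalues (Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Background}\label{sec:background}

\paragraph{Tame maps} In exact arithmetic the pointwise maps must be restricted, since a counter followed by $\cos(\pi\,\cdot)$ solves parity. Fix an o-minimal expansion of the real field, that is, one in which every definable subset of $\R$ is a finite union of points and intervals \citep{vdd98}. We call its definable maps \emph{tame}. The expansion can be chosen to contain $\exp$ and $\mathrm{erf}$ \citep{wilkie,speissegger}. Tame maps then include all finite compositions of arithmetic, comparisons, ReLU, GELU, SiLU, softplus, softmax, normalization, and rounding to a finite set of values.

\paragraph{Hybrid stacks} A \emph{stack} reads letters $x_t$ from a finite alphabet and has finitely many blocks $h^1,\dots,h^L$, with
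\begin{equation}\label{eq:stack}
h^j_t=A_j(z^j_t)\,h^j_{t-1}+b_j(z^j_t),\qquad z^j_t=(x_t,p_t,h^1_{t-1},\dots,h^{j-1}_{t-1}),\qquad \hat y_t=f(x_t,p_t,h_t).
\end{equation}
The maps $A_j,b_j,f$ are tame and $f$ takes finitely many values. An \emph{instance} of the stack is a choice of initial state and of an arbitrary sequence of positional vectors $p_t$ of a fixed dimension. Weights can be treated as coordinates of $p_t$.

The current states of earlier blocks are tame functions of $z_t^j$. Thus \eqref{eq:stack} covers the usual layer wiring, skip connections and short convolutions. Each head, and each column of a matrix-valued state, is a separate block.

A \emph{family} is a non-empty open set $\U\subseteq\GL_d(\R)$. A \emph{hybrid stack over} families $\U_1,\dots,\U_q$ has blocks of three kinds, in any number and order.
\begin{itemize}
\item \emph{Input-independent}: $A_j$ depends only on $p_t$. Its size and spectrum are arbitrary. S4D is an example.
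\item \emph{Non-negative}: $A_j\ge0$ is a scalar. Mamba consists of such blocks.
\item \emph{Selective}: $A_j=\alpha_j\tilde A_j$, where $\alpha_j\ge0$ is a tame scalar, and $\tilde A_j$ is tame with values in a compact subset of some $\U_i$.
\end{itemize}
The compactness requirement is what we mean by \emph{well-conditioned}. For fixed weights it holds whenever $\tilde A_j$ is a continuous $\U_i$-valued function of a normalized input. The decay $\alpha_j$ and the write $b_j$ need not be bounded.

\paragraph{Groups in a language} Let $\eta$ be the syntactic morphism of a regular language $\mathcal L\subseteq\Sigma^*$. A finite simple group $H$ \emph{occurs} in $\mathcal L$ if, for some $s\ge1$, the set $\eta(\Sigma^s)$ contains a group with quotient $H$. The cyclic groups $\Z_p$ of prime order count as simple. Using words of one length discards the groups that only count positions: $\Z_2$ occurs in parity but not in $(11)^*$. No group occurs exactly when $\mathcal L$ is in $\mathsf{AC}^0$ \citep{bcst}. We say that $H$ \emph{fits in} $\OO(k)$ if it is a quotient of a finite subgroup of $\OO(k)$. The group $\OO(0)$ is trivial.

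\section{Related Work}

\paragraph{Parity and diagonal SSMs} \citet{merrill} give circuit upper bounds for SSMs, which do not rule out parity. The parity results of \citet{sarrof}, \citet{grazzi} and \citet{khavari} use finite precision to make the state stabilize on a periodic input. \citet{shakerinava} characterize the groups tracked by complex diagonal stacks at finite precision. \citet{alsmann} show that hybrids of time-invariant and non-negative layers recognize all regular languages in $\mathsf{AC}^0$, which is the constructive half of our case $k=0$. \citet{petty} observe that a transition parameterized as a product of matrices with non-negative eigenvalues can count modulo two.

\paragraph{Non-diagonal SSMs} \citet{nowak} describe stacks with finite arithmetic through wreath products. \citet{shikder} relate group tracking to real, complex and quaternionic representations. \citet{jia} treats single layers built on $\SO(3)$ or $\mathrm{SU}(2)$ with o-minimal readouts. The closest result is Theorem~13 of \citet{orbit}. It bounds the groups decided by a stack in terms of finite orthogonal groups in the dimensions of its blocks, assuming bounded states, continuous maps and a margin. Our obstruction needs none of these three assumptions, although it does need well-conditioned transitions. It is stated in terms of phase rank, which can be zero for arbitrarily large dense blocks.

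\paragraph{Techniques} Our constructions spread one update over a clocked window, as in \citet{peng} and \citet{siems}. Closing an orbit by a small perturbation goes back to \citet{mane}. Perturbing an undominated block into a scalar matrix follows \citet{bdp}. We use the amenable reduction of linear cocycles \citep{zimmer,aco}. The idea that generic types do not see infinitesimal translations comes from the model theory of compact groups \citep{hpp}. The new step is Lemma~\ref{lem:lift}, which uses this idea to carry the reduction from limits of the transitions back to the exact recurrence.

\section{Theory}

We first define the phase rank and show what a family of a given rank can do. We then state that it can do nothing more, and combine the two directions.

\subsection{The Phase Rank}

Write $\U^n$ for the set of products of $n$ matrices from $\U$. It is open. If a real invertible matrix has eigenvalues of pairwise distinct moduli, they are all real. Their signs, listed by decreasing modulus, form its \emph{sign vector}.

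\begin{definition}
Let $m(\U)$ be the largest number of eigenvalues of equal modulus, counted with multiplicity, of a matrix in $\bigcup_{n\ge1}\U^n$. The \emph{phase rank} $k(\U)$ is $0$ if $m(\U)=1$ and the sign vector is constant on each $\U^n$. Otherwise it is $m(\U)$.
\end{definition}

\subsection{Phase Rank $k$ Provides the Groups That Fit in $\OO(k)$}

\begin{lemma}\label{lem:drive}
Suppose the simple group $H$ fits in $\OO(k)$, where $k=k(\U)$. Then there are a length $M$, products $B_x\in\U^M$ for $x\in H$, a matrix $X_0$ and a semialgebraic decoder $D$ such that
\[
D(B_{x_t}\cdots B_{x_1}X_0)=x_t\cdots x_1\qquad\text{for all }t\ge0\text{ and }x_1,\dots,x_t\in H.
\]
\end{lemma}

\begin{proof}
\textbf{Case 1: $k\ge2$.} Take $B\in\U^n$ with $k$ eigenvalues of modulus $\lambda$, and let $E\cong\R^k$ be the corresponding invariant subspace. The set
\[
W=\{\lambda^{-1}B'|_E:\ B'\in\U^n,\ B'E=E\}
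\]
is open in $\GL(E)$. In a suitable basis, $\lambda^{-1}B|_E$ is block triangular. Its diagonal blocks are $2\times2$ with determinant $1$ and trace in $[-2,2]$, apart from at most one block $(1)$ and at most one block $(-1)$. Perturb the $2\times2$ blocks to conjugates of rotations by distinct angles in $(0,\pi)$ that are rational multiples of $\pi$. This gives an element of $W$ whose eigenvalues are distinct roots of unity, so it has some finite order $o$.

Hence $W^o$ is a neighborhood of $I$. Since $\SO(k)$ is compact and connected, $\SO(k)\subseteq W^{oi}$ for some $i$. Put $M=noi$.

The group $H$ is a quotient of a finite group $F\le\SO(k)$. Indeed, cyclic groups lie in $\SO(2)$, and a non-abelian simple quotient survives passing to a subgroup of index two. Choose $B_x\in\U^M$ acting on $E$ as $\lambda^{oi}$ times a lift of $x$ to $F$. Let the columns of $X_0$ be a basis of $E$. The decoder divides out the scale, reads an element of $F$ and maps it to $H$.

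\textbf{Case 2: $k=1$.} Here $H=\Z_2$. Take $a,b\in\U^n$ whose sign vectors first differ at position $j$. The exterior powers $\Lambda^ja$ and $\Lambda^jb$ have simple, strictly dominant eigenvalues of opposite signs. Let $P_a=v_a\ell_a$ and $P_b=v_b\ell_b$ be the associated rank-one projections. Since $\Lambda^j\R^d$ is an irreducible representation of $\GL_d(\R)$, we can conjugate $b$ by a generic matrix near $I$ to ensure $\ell_a(v_b)\ell_b(v_a)\ne0$.

The products $a^{N+1}b^Na^N$ and $a^Nb^{N+1}a^N$ have the same length. Let $N\to\infty$ through even values. After positive rescaling, their $j$-th exterior powers converge to $P_a$ and $-P_a$, in some order. So for large $N$, one of them, $B_0$, maps the cone $\{v:\|v-P_av\|\le\ell_a(v)\}$ into itself. The other, $B_1$, maps it into its negative.

Let the columns of $X_0$ be the $j$ leading eigenvectors of $a$, scaled so that their wedge product is $v_a$. The decoder returns the sign of $\ell_a$ on the wedge product of the columns.
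\end{proof}

\subsection{Can Other Layers Supply the Missing Groups?}

They cannot. Let $x_1,x_2,\dots$ be independent and uniform in $H$. The \emph{average accuracy} of an instance at length $T$ is
\[
\mathrm{acc}_T=\frac1T\sum_{t=1}^T\Pr[\hat y_t=x_t\cdots x_1].
\]

\begin{theorem}\label{thm:chance}
Fix a hybrid stack over $\U_1,\dots,\U_q$ with inputs and outputs in a finite simple group $H$. Let $k=\max_ik(\U_i)$. If $H$ does not fit in $\OO(k)$, then
\[
\lim_{T\to\infty}\ \sup_{\text{instances}}\ \Bigl|\mathrm{acc}_T-\frac1{|H|}\Bigr|=0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:chance}. We view a long run from a random position and pass to a stationary limit that remembers the outcome of every tame test. In this limit a non-negative block adds no information to the blocks below it. A selective block adds at most one element of a compact group, because it becomes triangular with non-negative diagonal once that element is known. The phase rank bounds this compact group.

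The difficulty is that a tame test can detect arbitrarily small differences between states. An approximate triangularization is therefore of no use, and we have to construct an exact one.

\subsection{Which Languages Do Hybrid Stacks Recognize?}

\begin{theorem}\label{thm:main}
Let $\U_1,\dots,\U_q$ be families, let $k=\max_ik(\U_i)$, and let $\mathcal L$ be a regular language. The following are equivalent.
\begin{enumerate}
\item[(i)] Some hybrid stack over these families has an instance, without positional vectors, that decides $\mathcal L$ on all non-empty words.
\item[(ii)] Some hybrid stack over these families has, for each $T$, an instance that decides $\mathcal L$ on all non-empty words of length at most $T$.
\item[(iii)] Every simple group that occurs in $\mathcal L$ fits in $\OO(k)$.
\end{enumerate}
In (i), semialgebraic maps, finitely many transition matrices and a single time-invariant rotation as the input-independent part suffice.
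\end{theorem}

Appendix~\ref{app:main} derives this from Lemma~\ref{lem:drive} and Theorem~\ref{thm:chance}. Table~\ref{tab:levels} lists the first levels. By Jordan's theorem on finite linear groups, only finitely many non-abelian simple groups fit in any $\OO(k)$. So no family reaches all regular languages.

\begin{table}[h]
\centering
\begin{tabular}{c|ll}
\toprule
Phase rank & Simple groups available & Example out of reach\\
\midrule
$0$ & none (regular languages in $\mathsf{AC}^0$) & parity\\
$1$ & $\Z_2$ & number of ones modulo $3$\\
$2$ & all $\Z_p$ (solvable languages) & $A_5$\\
$3$, $4$ & all $\Z_p$ and $A_5$ & $A_6$\\
\bottomrule
\end{tabular}
\caption{The power of hybrid stacks by phase rank.}
\label{tab:levels}
\end{table}

\begin{corollary}\label{cor:parity}
Hybrid stacks over $\U$ can solve parity if and only if some product of matrices from $\U$ has a non-real eigenvalue, or two products of the same length have different sign vectors. In particular, if all products have positive spectrum, average accuracy on parity tends to $1/2$.
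\end{corollary}

\begin{proof}
Parity is solvable exactly when $k(\U)\ge1$. A non-real eigenvalue gives $m(\U)\ge2$. Conversely, if $m(\U)\ge2$, then Case~1 of Lemma~\ref{lem:drive} produces a product with a non-real eigenvalue.
\end{proof}

This is the non-diagonal form of the hypothesis of \citet{khavari}. The input must be able to change an eigenvalue's sign or phase within one layer, but it may take several steps to do so. Here are four examples in dimension $d\ge2$.

\paragraph{Matrices near the identity} Every open neighborhood of $I$ has phase rank $d$, however small it is.

\paragraph{Positive entries} Invertible matrices with positive entries have phase rank $d-1$. The Perron--Frobenius theorem separates the top modulus. The all-ones matrix plus $I$ has an eigenvalue of multiplicity $d-1$, and for $d=2$ the determinant takes both signs. So such blocks solve parity from size $2$, count ones modulo $3$ from size $3$, and track $A_5$ from size $4$. None of these sizes can be lowered by adding layers.

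\paragraph{Positive minors} Matrices whose minors are all positive form an open semigroup, and their eigenvalues are positive and distinct \citep{gk}. Their phase rank is $0$ for every $d$.

\paragraph{DeltaNet} The transitions $I-\beta vv^\top$ with $\|v\|=1$ and $0<\beta<1$ have positive eigenvalues. They do not form an open set, but Theorem~\ref{thm:main} holds for them with $k=d$, provided $\beta$ stays away from $1$. For the impossibility direction, take $\U=\GL_d(\R)$. For the construction, every real matrix of positive determinant is a product of five symmetric positive definite matrices \citep{ballantine}. By the spectral theorem, each of these is a positive multiple of a product of $d$ DeltaNet transitions. So every element of $\SO(d)$ is a positive multiple of a product of $5d$ transitions, which gives the conclusion of Lemma~\ref{lem:drive}. In particular, a hybrid can solve parity although none of its input-dependent transitions has a negative or non-real eigenvalue.

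\subsection{Positive Spectra Alone Do Not Prevent Parity}

The last sentence of Corollary~\ref{cor:parity} fails for arbitrary sets of transitions.

\begin{proposition}\label{prop:counter}
There is a stack, consisting of one positive scalar block and one $3\times3$ block, that solves parity at all lengths, and in which every product of transitions of the second block, in any order, has distinct positive eigenvalues.
\end{proposition}

\begin{proof}
For large $\lambda$, let
\[
C=\mathrm{diag}(\lambda,1,\lambda^{-1}),\qquad R=\begin{pmatrix}1&-2&2\\2&-3&2\\2&-2&1\end{pmatrix},\qquad\text{so that } R^2=I,\ \det R=1 .
\]
The scalar block computes $\lambda^t$. The second block starts at $(0,1,0)^\top$ and uses the transition $C^tR^{x_t}C^{1-t}$. Its state is $C^tR^{x_1+\dots+x_t}(0,1,0)^\top$. The middle coordinate is $1$ or $-3$ according to parity.

A product of transitions is a word in $C$ and $R$ of positive total degree in $C$. It is therefore conjugate either to $C^e$ with $e>0$, for which the claim is clear, or to a product of factors $RC^{e}$ with $e\ne0$. Up to an error $O(\|v\|/\lambda)$, the vector $\lambda^{-|e|}RC^ev$ equals $v_1(1,2,2)^\top$ if $e>0$ and $v_3(2,2,1)^\top$ if $e<0$. So each factor maps the non-zero vectors of the convex cone $\{v:\min(v_1,v_3)\ge\|v\|_\infty/3\}$ into its interior.

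By the Perron--Frobenius theorem for cones, the product has a simple, positive, strictly dominant eigenvalue. Its inverse is conjugate to a product of the same form, so the eigenvalue of least modulus is also simple and positive. The determinant is $1$, so the third eigenvalue is positive too.
\end{proof}

\section{Conclusion, Limitations, and Future Directions}

For well-conditioned transitions from open families, the regular languages of a hybrid SSM are determined by the largest phase rank among its layers. Time-invariant layers contribute a clock, and non-negative layers contribute memory. Neither kind contributes a group, even with exact arithmetic and arbitrary positional encodings.

\paragraph{Limitations} Theorem~\ref{thm:chance} is proved by compactness and gives no rate. For a structured set of transitions that is not open, it gives an upper bound through any open neighborhood, and this bound need not be attained. Dense transitions that degenerate by more than a scalar factor are not covered, and we do not know whether Theorem~\ref{thm:main} holds for open families without the compactness requirement. We also do not model full attention, or rounding inside the recurrence, which can create new periodic behavior \citep{petty}. Our constructions use exact arithmetic, and we make no claim about learning them.

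\appendix

\section{Proof of Theorem~\ref{thm:chance}}\label{app:chance}

\subsection{Notation and Standard Facts}

\paragraph{Frames} Let $\mathsf B$ be the group of upper triangular $d\times d$ matrices with positive diagonal. Each $g\in\GL_d$ factors uniquely as $g=\GS(g)\,b$ with $\GS(g)\in\OO(d)$ and $b\in\mathsf B$. The formula $g\cdot O=\GS(gO)$ defines a continuous semialgebraic action of $\GL_d$ on $\OO(d)$. Thus $g\cdot O=O'$ means that $O'^\top gO\in\mathsf B$.

\paragraph{Types} We work in a countable language containing the ordered field operations and the maps of the stack. The \emph{type} of a sequence $v=(v_t)_{t\in\Z}$ of vectors is the set of parameter-free first-order formulas that it satisfies. The entries of $v$ may lie in an elementary extension $\K$ of $\R$. Types form a compact metrizable space, in which each formula defines a clopen set. The time shift $\sigma$ is a homeomorphism of this space.

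For a bounded $a\in\K$, $\st a$ is the real number infinitesimally close to it. We use the following theorem \citep{ms,vdd97}.
\begin{enumerate}
\item[(F1)] If $U\subseteq\K^n$ is definable with parameters and contained in a ball of real radius, then $\st U$ is definable in $\R$ with real parameters, and $\dim\st U\le\dim U$.
\end{enumerate}

\paragraph{Systems} A \emph{system} is an invertible ergodic measure-preserving map $\sigma$ of a standard probability space. Statements about systems hold almost everywhere. A \emph{process} $v$ on a system $Z$ is a measurable map from $Z$ to the types of sequences $v$ that commutes with $\sigma$. It is \emph{determined by} a factor $Y$ of $Z$ if this map factors through $Y$. Two systems with a common factor have an ergodic joining over that factor.

For a compact metrizable group $K$ and a measurable $\theta:Y\to K$, let $Y\times_\theta K$ denote the map $(y,\kappa)\mapsto(\sigma y,\theta(y)\kappa)$ with the product measure. We use three further results.
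\begin{enumerate}
\item[(F2)] There is a measurable $c:Y\to K$ such that $\theta'(y)=c(\sigma y)^{-1}\theta(y)c(y)$ takes values in a closed subgroup $K'$ and $Y\times_{\theta'}K'$ is ergodic. If $Y\times_\theta K$ is itself ergodic, then no such change of variables takes $\theta$ into a proper closed subgroup, and the product measure is the only invariant measure that projects to the measure on $Y$ \citep[Chapter~3]{glasner}.
\item[(F3)] Let $A:Y\to\GL_d(\R)$ be measurable with values in a compact set, and let its Lyapunov exponents have multiplicities $m_1,\dots,m_l$. Then there are a compact group $Q\le\OO(m_1)\times\dots\times\OO(m_l)$, a group $N\le\mathsf B$ that is block diagonal with the same block sizes and is normalized by $Q$, and measurable maps $C,\theta,\rho$ into $\GL_d(\R),Q,N$, such that
\begin{equation}\label{eq:normal}
C(\sigma y)^{-1}A(y)C(y)=\theta(y)\rho(y).
\end{equation}
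This is Oseledets' splitting followed, on each summand, by the normal form of \citet{aco}. That form is block triangular, and each diagonal block permutes some coordinate subspaces by similarities. The factor $\theta$ collects the permutations and the orthogonal parts.
\item[(F4)] Every compact Lie group has a finite subgroup that meets each connected component \citep{borelserre}.
\end{enumerate}

\subsection{Non-negative Blocks Add No Information}

\begin{lemma}\label{lem:mono}
Let $(v,g)$ be a process on a system $Z$, where $g_t$ is a scalar with $g_t=a_tg_{t-1}+b_t$. Assume that $a_t\ge0$ and $b_t$ are fixed definable functions of $(v_{t-1},v_t)$. If $v$ is determined by a factor $Y$, then so is $(v,g)$.
\end{lemma}

\begin{proof}
Suppose $a_0=0$ with positive probability. By ergodicity, $a_s=0$ for arbitrarily negative $s$. Each $g_t$ is then an explicit function of $v$, and the type of $v$ specifies which one. This proves the claim.

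Otherwise all $a_t$ are positive, so every $g_t$ is definable from $v$ and $g_0$. Let $f_1,f_2,\dots$ list the parameter-free definable scalar functions of finitely many $v_t$. By o-minimality, the type of $(v,g_0)$ is determined by the type of $v$ and the \emph{cut} of $g_0$, meaning its comparisons with all the $f_i(v)$. Put
\[
\chi(z)=\sum_i2^{-i}\sgn\bigl(g_0-f_i(v)\bigr).
\]
Among the points $z$ over a given $y\in Y$, cuts are linearly ordered and $\chi$ is a strictly increasing function of the cut.

The map $g\mapsto a_1g+b_1$ is increasing and permutes the set $\{f_i(v)\}$. Hence, for $z,z'$ over the same $y$, we have $\chi(z')\le\chi(z)$ if and only if $\chi(\sigma z')\le\chi(\sigma z)$. Let $\mu_y$ be the conditional measure over $y$. It follows that
\[
\psi(z)=\mu_y\{z':\chi(z')\le\chi(z)\}
\]
is $\sigma$-invariant, and therefore constant. Its essential supremum on each fiber is $1$, so $\psi=1$. Thus $\chi$ is $\mu_y$-almost surely constant, and $y$ determines the cut.
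\end{proof}

\subsection{The Phase Rank Bounds the Compact Part}

\begin{lemma}\label{lem:reduce}
Let $Y$ be a system with a measurable function $c:Y\to\{\pm1\}$ such that $c\circ\sigma=-c$. Let $A:Y\to\U$ be measurable with values in a compact subset of $\U$. Then there is an ergodic extension $Y'=Y\times_\theta K$ by a compact Lie group such that
\begin{enumerate}
\item[(a)] some measurable $O:Y'\to\OO(d)$ satisfies $A\cdot O=O\circ\sigma$;
\item[(b)] every finite simple continuous quotient of $K$ fits in $\OO(k(\U))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (F3). Since $Q$ normalizes $N$, the change of variables in (F2) preserves the form \eqref{eq:normal}. So we may assume that $\theta$ takes values in a closed subgroup $K\le Q$ and that $Y'=Y\times_\theta K$ is ergodic. We have
\[
A(y)\,C(y)\kappa=C(\sigma y)\theta(y)\kappa\,\bigl(\kappa^{-1}\rho(y)\kappa\bigr),
\]
and the last factor lies in $\mathsf B$. Hence $O(y,\kappa)=\GS(C(y)\kappa)$ satisfies (a).

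\emph{Each $m_i$ is at most $m(\U)$.} The matrices $R=(O\circ\sigma)^\top AO$ lie in a compact subset of $\mathsf B$. The Lyapunov exponents of a triangular cocycle, with multiplicity, are the integrals of the logarithms of its diagonal entries. So there is a set $S$ of $m_i$ indices $e$ for which $\int\log R_{ee}$ has a common value $\lambda$.

Write $A_t,O_t,R_t$ for the values along a typical orbit. Let $D_n$ be diagonal, with entry
\[
\exp\Bigl(\lambda-\frac1n\sum_{t=0}^{n-1}\log(R_t)_{ee}\Bigr)
\]
at each $e\in S$ and entry $1$ elsewhere. By the ergodic theorem $D_n\to I$. By recurrence, $O_n\to O_0$ along a subsequence. Define
\[
B_t=O_{t+1}D_nR_tO_t^\top\quad(0\le t<n-1),\qquad B_{n-1}=O_0D_nR_{n-1}O_{n-1}^\top .
\]
Along the subsequence, $\max_t\|B_t-A_t\|\to0$. The $A_t$ lie in a compact subset of the open set $\U$, so eventually all $B_t$ lie in $\U$. The matrix $O_0^\top B_{n-1}\cdots B_0O_0$ is triangular, with diagonal entry $\exp(n\lambda)$ at every index in $S$. Hence $m_i\le m(\U)$.

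\textbf{Case 1: $k(\U)\ge1$.} Then $k(\U)=m(\U)$. Let $K$ map continuously onto a finite simple group $H$. Let $K_i$ be the kernel of the projection of $K$ to the first $i$ orthogonal factors, with $K_0=K$. The image of $K_i$ in $H$ is normal, so it is $H$ or trivial. At the first $i$ where it is trivial, $H$ is a quotient of $K_{i-1}/K_i$, which is a closed subgroup of $\OO(m_i)$. By (F4), $H$ fits in $\OO(m_i)$, and hence in $\OO(k(\U))$.

\textbf{Case 2: $k(\U)=0$.} We show that $K$ is trivial. All $m_i$ equal $1$, so $\theta$ is a diagonal sign matrix and $\rho$ is a positive diagonal matrix. Take the columns of $C$ to be unit vectors, ordered by decreasing exponent. Write $A^{(n)},\theta^{(n)},\rho^{(n)}$ for products along $n$ steps of an orbit. Given $\delta>0$, choose $n_0$ and a set $E\subseteq Y$ of positive measure such that
\begin{itemize}
\item $c=1$ on $E$;
\item $\|C(y)C(\bar y)^{-1}-I\|<\delta$ for all $y,\bar y\in E$;
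\item the diagonal of $\rho^{(n)}(y)$ is strictly decreasing for all $y\in E$ and $n\ge n_0$.
\end{itemize}
Suppose $y,\sigma^ny\in E$ and $n\ge n_0$. Then $n$ is even. Consider
\[
C(y)C(\sigma^ny)^{-1}A^{(n)}(y)=C(y)\,\theta^{(n)}(y)\rho^{(n)}(y)\,C(y)^{-1}.
\]
For small $\delta$ this matrix lies in $\U^n$, because the correction can be absorbed into the last transition. Its sign vector is $\theta^{(n)}(y)$. All matrices in $\U^n$ share the sign vector of an $n$-th power, which is positive. So $\theta^{(n)}(y)=I$.

By ergodicity of $Y'$, the orbit of $(y,I)$ visits $E\times\{\kappa\}$ infinitely often for every $\kappa\in K$. Therefore $K=\{I\}$.
\end{proof}

\subsection{From Limiting Frames to Exact Frames}

Lemma~\ref{lem:reduce} will be applied to the standard parts of the transitions. The transitions themselves differ from these by infinitesimals, which later blocks can read. The next lemma triangularizes the exact transitions without enlarging the system.

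\begin{lemma}\label{lem:lift}
Let $u$ be a process on a system $Y$. Let $A_t$ be a fixed definable function of $(u_{t-1},u_t)$ whose real values lie in a compact subset of $\GL_d(\R)$, and put $A(y)=\st A_1$. Suppose a measurable $O:Y\to\OO(d)$ satisfies $A\cdot O=O\circ\sigma$. Then $u$ extends to a process $(u,G)$ on the same system $Y$, in which each $G_t$ is orthogonal and $A_t\cdot G_{t-1}=G_t$ holds exactly.
\end{lemma}

\begin{proof}
\emph{Step 1: an invariant ultrafilter.} Let $r=d(d-1)/2=\dim\OO(d)$. In this step, ``definable'' allows real parameters. Call a definable set $X\subseteq\R^r$ \emph{large} if, for all sufficiently large $\xi_1$, for all sufficiently large $\xi_2$, and so on up to $\xi_r$, we have $\xi\in X$. Each threshold may depend on the earlier coordinates.

By o-minimality, the large sets form an ultrafilter on the definable sets, each has dimension $r$, and largeness can be tested on integer $\xi_i$. Largeness is preserved by every definable map of the form
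\begin{equation}\label{eq:tri}
\xi_i\longmapsto c_i\xi_i+\psi_i(\xi_1,\dots,\xi_{i-1}),\qquad c_i>0 .
\end{equation}

Let $V(\xi)$ be the upper unitriangular matrix with entries $\xi$ above the diagonal, listed from the bottom row upwards. Let $J$ be the antidiagonal permutation matrix, and put $\Phi(\xi)=\GS(V(\xi)J)$. The map $\Phi$ is injective. Indeed, $\Phi(\xi)=\Phi(\xi')$ puts the lower unitriangular matrix $JV(\xi')^{-1}V(\xi)J$ in $\mathsf B$, so that matrix is $I$.

Let $\mathfrak p$ consist of the definable $X\subseteq\OO(d)$ for which $\Phi^{-1}(X)$ is large. It is an ultrafilter, and it contains no set of dimension less than $r$.

For $b\in\mathsf B$ with diagonal part $a$, we have $b\cdot\Phi(\xi)=\Phi(\xi')$, where $V(\xi')=bV(\xi)a^{-1}$. Each entry of $V(\xi')$ above the diagonal is a positive multiple of the same entry of $V(\xi)$, plus a function of lower rows. So $\xi\mapsto\xi'$ has the form \eqref{eq:tri}, and $b\cdot\mathfrak p=\mathfrak p$. Put $\mathfrak p_y=O(y)\cdot\mathfrak p$. Since $A(y)O(y)\in O(\sigma y)\mathsf B$, we obtain
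\begin{equation}\label{eq:equi}
A(y)\cdot\mathfrak p_y=\mathfrak p_{\sigma y}.
\end{equation}

\emph{Step 2: a type for $G_0$.} Fix $y$ and realize the type of $u$ in $\K$. For a set $U$ of orthogonal matrices over $\K$ that is definable from $u$, let $U^c$ be its complement among the orthogonal matrices, and put
\[
U^\circ=\OO(d)\setminus\st(U^c).
\]
This is the set of real frames whose whole infinitesimal neighborhood lies in $U$. It is definable by (F1). Clearly $\emptyset^\circ=\emptyset$ and $(U\cap U')^\circ=U^\circ\cap U'^\circ$.

The complement of $U^\circ\cup(U^c)^\circ$ is $\st U\cap\st(U^c)$. Two infinitesimally close frames are joined by a definable path of infinitesimal diameter, so this set lies in $\st(\partial U)$. The boundary $\partial U$ has dimension less than $r$, and by (F1) so does $\st(\partial U)$. Thus exactly one of $U^\circ$ and $(U^c)^\circ$ belongs to $\mathfrak p_y$. The rule
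\[
G_0\in U\iff U^\circ\in\mathfrak p_y
\]
therefore defines a complete type for $G_0$ over $u$. The $A_t$ are invertible, so $G_t=A_t\cdot G_{t-1}$ defines $G_t$ for all $t\in\Z$. This assigns a type of $(u,G)$ to $y$.

\emph{Step 3: measurability.} A real frame lies in $U^\circ$ exactly when its distance to $U^c$ is not infinitesimal. Equivalently, it lies in an open ball with rational center and radius that misses $U^c$. For each such ball, missing $U^c$ is a formula about $u$. So $U^\circ$ depends only on the type of $u$, and for each integer vector $\xi$ the event $O(y)\Phi(\xi)\in U^\circ$ is measurable in $y$. Largeness is a countable combination of these events.

\emph{Step 4: compatibility with the shift.} The action is continuous and $\st A_1$ is invertible, so $\st(A_1^{-1}\cdot P)=A(y)^{-1}\cdot\st P$ for every frame $P$ over $\K$. Hence $(A_1^{-1}\cdot U)^\circ=A(y)^{-1}\cdot U^\circ$. Using \eqref{eq:equi},
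\[
G_1\in U\iff G_0\in A_1^{-1}\cdot U\iff A(y)^{-1}\cdot U^\circ\in\mathfrak p_y\iff U^\circ\in\mathfrak p_{\sigma y}.
\]
So the shift of the type assigned to $y$ is the type assigned to $\sigma y$.
\end{proof}

\subsection{Induction over the Blocks}

\begin{lemma}\label{lem:goursat}
Suppose $Y\times_\theta K$ and $Y\times_\varphi H$ are ergodic, where $H$ is finite and simple. If $H$ is not a continuous quotient of $K$, then $(Y\times_\theta K)\times_\varphi H$ is ergodic.
\end{lemma}

\begin{proof}
Apply (F2) to $(\theta,\varphi)$ to obtain a closed subgroup $\Gamma\le K\times H$. It projects onto both factors, since both extensions are ergodic. Hence $\Gamma\cap H$ is normal in $H$. If it were trivial, $\Gamma$ would be the graph of a continuous surjection $K\to H$. So $\Gamma\supseteq H$, and $\Gamma=K\times H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chance}]
\emph{Removing input-independent blocks.} We use Perron's triangularization. In a given instance, such a block has a fixed sequence of transitions $A_t$. Set $Q_0=I$ and factor $A_tQ_{t-1}=Q_tR_t$, with $Q_t$ orthogonal and $R_t$ upper triangular with non-negative diagonal. Then $g_t=Q_t^\top h_t$ satisfies $g_t=R_tg_{t-1}+Q_t^\top b_t$.

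Append $Q_{t-1},Q_t,R_t$ to $p_t$. The coordinates of $g$, from last to first, are now non-negative blocks, and the new stack does not depend on the instance. We also append $(-1)^t$ to $p_t$.

\emph{Passing to a limit.} Suppose the theorem fails. Then there are lengths $T_i\to\infty$ and instances whose average accuracies converge to a number other than $1/|H|$. Code the elements of $H$ by integers, and put $s_t=x_t\cdots x_1$.

Run the $i$-th instance on random input and move the origin to a uniform position in $\{1,\dots,T_i\}$. Pad with zeros and take the type of $(x,s,p,h)$. Let $\mu$ be a weak limit point of the laws of these types. It is shift-invariant, and the recurrences hold $\mu$-almost surely at all times. The event $\hat y_0=s_0$ is clopen, so its probability is not $1/|H|$. We get a contradiction by showing that the probability is $1/|H|$ in almost every ergodic component $Z$ of $\mu$.

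Put $\varphi=x_1$, so that $s_0\circ\sigma=\varphi s_0$. We are free to replace $Z$ by an ergodic extension. We construct factors $Y_0,\dots,Y_L$ of $Z$ such that
\begin{enumerate}
\item[(1)] the process $(x,p,h^1,\dots,h^j)$ is determined by $Y_j$;
\item[(2)] $Y_j\times_\varphi H$ is ergodic.
\end{enumerate}

\emph{Base case.} Let $Y_0$ be the factor given by the type of $(x,p)$. Under $\mu$, the $s_t$ are independent, uniform, and independent of the type of $p$, and $x_t=s_ts_{t-1}^{-1}$. A Bernoulli shift times an ergodic system is ergodic, so this description persists in almost every ergodic component. There $Y_0\times_\varphi H$ is the factor given by $(s,p)$, which is ergodic.

For the inductive step, write $u=(x,p,h^1,\dots,h^{j-1})$.

\textbf{Case 1: a non-negative block.} By Lemma~\ref{lem:mono}, we can take $Y_j=Y_{j-1}$.

\textbf{Case 2: a selective block.} Write its transition at time $t$ as $\alpha_t\tilde A_t$. Apply Lemma~\ref{lem:reduce} to $\st\tilde A_1$ on $Y_{j-1}$, with the function $c$ supplied by the alternating coordinate of $p$. Let $Y_j=Y_{j-1}\times_\theta K$. By part (b) of that lemma, $H$ is not a continuous quotient of $K$. So Lemma~\ref{lem:goursat} gives (2). Replace $Z$ by an ergodic joining of $Z$ and $Y_j$ over $Y_{j-1}$.

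Lemma~\ref{lem:lift} gives a process $(u,G)$ on $Y_j$ with $G_t^\top\tilde A_tG_{t-1}$ upper triangular with positive diagonal. We still need a joint type for $G$ and $h^j$. A type of $(u,G)$ and a type of $(u,h^j)$ that agree on $u$ always have a common extension. So the types of $(u,G,h^j)$ map continuously onto the compact space of such pairs, and this map commutes with the shift. Invariant measures lift along such maps: take any lift and average it over time. After taking an ergodic joining with $Z$, we may assume that $Z$ carries a process $(u,G,h^j)$ extending both.

Now $g_t=G_t^\top h^j_t$ satisfies
\[
g_t=\alpha_t\bigl(G_t^\top\tilde A_tG_{t-1}\bigr)g_{t-1}+G_t^\top b_t .
\]
The transition is upper triangular with non-negative diagonal. Apply Lemma~\ref{lem:mono} to the coordinates of $g$, from last to first. It shows that $(u,G,g)$ is determined by $Y_j$. Since $h_t^j=G_tg_t$, this gives (1).

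\emph{Conclusion.} The joint law of the $Y_L$-coordinate and $s_0$ is an invariant measure for $Y_L\times_\varphi H$. By (2) and (F2), it is the product measure. So $s_0$ is uniform and independent of $Y_L$. By (1), the output $\hat y_0$ is a function on $Y_L$. Hence $\hat y_0=s_0$ has probability $1/|H|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Clearly (i) implies (ii).

\textbf{(ii) implies (iii).} Let $\Gamma\subseteq\eta(\Sigma^s)$ be a group, and let $\pi:\Gamma\to H$ be a surjection onto a simple group. For $x\in H$, choose $w_x\in\Sigma^s$ with $\eta(w_x)\in\Gamma$ and $\pi\eta(w_x)=x^{-1}$. Then $w=w_{x_1}\cdots w_{x_t}$ satisfies $\pi\eta(w)=(x_t\cdots x_1)^{-1}$. The syntactic monoid is finite, so there are finitely many pairs of words $(a,b)$ such that the memberships $awb\in\mathcal L$ determine $\eta(w)$.

Build a new stack with one copy of the given stack for each pair $(a,b)$. The copy starts in the state reached after $a$. On the letter $x$, it performs the $s$ steps of $w_x$ at once. The readout performs the further steps of each $b$ and decodes $x_t\cdots x_1$. The new positional vector holds the finitely many original ones that these steps use.

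After $s$ steps, each block is still affine in its own previous state, and its transition is a product of $s$ original ones. So the new stack is a hybrid stack over $\U_1^s,\dots,\U_q^s$, and $k(\U_i^s)\le k(\U_i)$ by definition. For every $T$ it has an instance with $\mathrm{acc}_T=1$. By Theorem~\ref{thm:chance}, $H$ fits in $\OO(k)$.

\textbf{(iii) implies (i).} Choose $s$ with $\eta(\Sigma^s)=\eta(\Sigma^{2s})$. This set is a semigroup $S$, and it does not change when $s$ is replaced by a multiple. Every simple group dividing $S$ is a quotient of a subgroup of $S$, so it occurs in $\mathcal L$.

By the theorem of \citet{kr}, there is a cascade of automata that reads elements of $S$ and whose state determines their product. Each component is either a flip-flop or a simple group dividing $S$ acting on itself. The update of a component is determined by the input and the previous states of the earlier components.

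Apply Lemma~\ref{lem:drive}, with a family of phase rank $k$, to each group component. Enlarge $s$ to a common multiple of the resulting lengths $M$. By padding with the product for the identity element, we may assume that every $B_x$ is a product of exactly $s$ transitions.

The stack begins with a time-invariant rotation by $2\pi/s$, which gives $t\bmod s$. It then has a buffer of the last $2s$ letters, initially blank, made of scalar blocks with transition $0$. Cut the input into chunks of length $s$. While one chunk is being read, the cascade absorbs the $\eta$-value of the previous chunk. During the first chunk, every component performs its identity update.

A flip-flop is a scalar block with transition $0$ or $1$, updated at the last step of the chunk. A group component stores the matrix of Lemma~\ref{lem:drive}, with one selective block per column, and applies the $s$ factors of the required $B_x$ one at a time.

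At any time within a chunk, the state of the cascade at the start of that chunk is a semialgebraic function of the state of the stack. This follows by induction on the components. The buffer and the earlier components determine the element $x$ being applied. The clock tells how many factors of $B_x$ have been applied so far. These factors are invertible, so we can undo them and apply the decoder.

Every transition is therefore a semialgebraic function of the input and the earlier blocks, with finitely many values. The letters not yet absorbed are all in the buffer. Together with the state of the cascade they determine $\eta(x_1\cdots x_t)$, and hence membership in $\mathcal L$.
\end{proof}

\end{document}
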